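\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}

\title{\bf Maximin Fairness under a Common Ranking:\\ Repeated Matching and the Santa Claus Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The same goods are matched to $n$ agents in each of $T$ rounds, and the aim is to maximize the smallest total utility. Approximating this objective is at least as hard as approximating the Santa Claus problem, whose best known polynomial-time ratio is polynomial in the instance size. We study instances in which all agents rank the goods in the same order, with otherwise arbitrary additive values. For these we give a deterministic $O(\log\log T)$-approximation that runs in time polynomial in the input size and $T$. It yields a polynomial-time $O(\log\log m)$-approximation for the Santa Claus problem with $m$ commonly ranked goods. Under the same assumption, we obtain the ratio $2+\varepsilon$ in polynomial time for every fixed $T$, and in quasi-polynomial time in general. With two rounds and a common ranking, the best polynomial-time ratio is exactly $3/2$ unless $\mathsf P=\mathsf{NP}$.
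\end{abstract}

\section{Introduction}

Users of a shared system often agree on which resources are better and disagree on how much better they are. Everyone prefers the faster processor, but one user gains little from it, while another cannot work without it. When such resources are reassigned every day, the operator must decide who is served by an occasional excellent resource and who by a long run of mediocre ones.

Lim, Neoh, and Teh~\cite{LNT} formalize this task as \emph{egalitarian repeated matching} (ERM). They show that it is hard to approximate within a factor below $2$, and they give an algorithm with additive error. Any error on the order of the largest value is uninformative when the best goods are too scarce to reach everyone, because the optimum can then be much smaller than that value. They therefore ask for a constant multiplicative guarantee. They also identify the obstacle: any ratio for ERM carries over to the Santa Claus problem with general additive valuations. Identical rankings are among the special cases they propose for further study.

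A common ranking leaves each agent free to have any nonincreasing sequence of values. The model also applies when there is no agreement at all. Suppose that the operator schedules \emph{picking orders} and knows only the multiset of each agent's values. Picking $p$th guarantees an agent her $p$th largest value, so everyone ranks the positions in the same way. This observation reduces maximin share guarantees to commonly ranked instances~\cite{BL}. For the egalitarian objective on these instances, however, we know of no earlier approximation better than those for arbitrary additive valuations.

\subsection{Our Results}

All results assume a common ranking and concern utilities at the end of round $T$.

Section~\ref{sec:prelim} restates the problem as the choice of a set of agents who give up their claim to a single valuable good. It also introduces a rounding lemma used by two of the algorithms.

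Section~\ref{sec:main} first shows that a ratio below $3/2$ is NP-hard, already for two rounds and values in $\{0,1,2,3\}$. It then proves the main result, a polynomial-time $O(\log\log T)$-approximation (Theorem~\ref{thm:main}). The ratio does not depend on the number of agents or goods. For the Santa Claus problem with a common ranking, it brings the polynomial-time guarantee from polynomial down to doubly logarithmic.

The difficulty is that concessions cascade. An agent who gives up one valuable good needs many lesser ones, and other agents may have to give those up in turn. A linear program handles the cascade once it involves about $\log T$ copies, since the rounding loss is then affordable. Before that point, losing a single agent can be fatal. We repair this initial part in $O(\log\log T)$ phases. Each phase reduces, by a constant factor, the shortfall relative to an optimal solution that the algorithm never sees.

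Section~\ref{sec:special} gives a $(2+\varepsilon)$-approximation that is polynomial for fixed $T$ and quasi-polynomial otherwise. It also gives a $3/2$-approximation for $T=2$, which matches the hardness result. We do not obtain a constant ratio in polynomial time for unbounded $T$.

\subsection{Related Work}

\paragraph{Repeated matching.}
Caragiannis and Narang~\cite{CN} study envy in repeated matching, and Adams and Segal-Halevi~\cite{AS} study proportionality for repeated assignments of commonly ranked items. Neither optimizes egalitarian welfare. Lim et al.~\cite{LNT} solve ERM exactly for binary valuations and for two types of goods, and prove it NP-hard for identical valuations.

\paragraph{Santa Claus problem.}
Bez\'akov\'a and Dani~\cite{BD} give an additive guarantee and rule out ratios below $2$. Chakrabarty, Chuzhoy, and Khanna~\cite{CCK} achieve the ratio $(n+m)^{\varepsilon}$ in polynomial time for fixed $\varepsilon$, and a polylogarithmic ratio in quasi-polynomial time. Better quasi-polynomial guarantees are known for arborescence instances~\cite{BR,Arb}.

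The \emph{restricted} case, in which each good has one nonzero value shared by all who want it, has a doubly logarithmic approximation~\cite{BS} and, by later work, a $(4+\varepsilon)$-approximation~\cite{DRZ}. That case is incomparable with ours. The ``ordered instances'' of Khodamoradi et al.~\cite{KKRS} are also restricted instances, with an interval structure on the acceptable goods.

\paragraph{Techniques.}
Several ingredients below are established. The separation of big and small goods is standard~\cite{BS}. Lemma~\ref{lem:round} is a form of iterated rounding in the style of Beck and Fiala~\cite{BF} and Grandoni et al.~\cite{GRSZ}. Lemma~\ref{lem:batch} enumerates a coarse distribution of value over logarithmically many classes, as do Chekuri and Khanna~\cite{CK}, and then filters a fractional solution, as do Lin and Vitter~\cite{LV}. The new steps are the use of these weights to locate a supply of goods that is itself variable, and the invariant that combines the phases.

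\section{Preliminaries}\label{sec:prelim}

\paragraph{Instances.}
There are agents $N=[n]$ and goods $1,\dots,m$. Values are nonnegative integers, and the ranking is common:
\[
u_i(1)\ge u_i(2)\ge\dots\ge u_i(m)\qquad\text{for all }i\in N.
\]
Good $p$ has $c_p$ copies. An \emph{allocation} gives each agent at most $T$ copies in total. Utilities are additive, and $\OPT$ is the largest achievable minimum utility. An algorithm has ratio $\alpha$ if it gives every agent at least $\OPT/\alpha$.

This model contains both problems of interest. The Santa Claus problem is the case $c_p=1$ and $T=m$. ERM is the case $c_p=T$ and $m\ge n$: an allocation is then a bipartite multigraph of degree at most $T$, and it can be converted in polynomial time into $T$ matchings with no loss of utility \cite[Lemma~2.1]{LNT}. We count $T$ in unary, as the output lists $T$ matchings. For small $T$, read $O(\log\log T)$ as $O(1)$.

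\paragraph{Targets.}
Fix $\delta\in(0,1)$. For ratio $1/\delta$, it suffices to have a procedure that, given an integer $\kappa$, either fails or gives everyone at least $\delta\kappa$, and that never fails when $\kappa\le\OPT$. Indeed, binary search finds a successful $\kappa$ such that $\kappa+1$ fails or exceeds $T\max_i u_i(1)$, and then $\kappa\ge\OPT$. In the algorithms we rescale so that $\kappa=1$, and in their analysis we assume $\OPT\ge1$.

\paragraph{Bundles.}
For $z\in\R^m$ and a \emph{position} $p\in\{0,\dots,m\}$, write $z[p]=z_1+\dots+z_p$. A \emph{bundle} is a possibly fractional vector $z\in\R^m_{\ge0}$ with $z[m]\le T$. Good $p$ is \emph{big} for agent $i$ if $u_i(p)\ge\delta$. Her big goods form a prefix, whose length we denote by $a_i\ge 0$. Put $w_i(p)=\min\{u_i(p),\delta\}$. The \emph{value} of a bundle to agent $i$ will mean $w_i(z)=\sum_p w_i(p)z_p$.

\subsection{Collectors and Spare Supply}

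We serve a set $Y$ of \emph{collectors} with bundles, and everyone else with one big good. The \emph{spare supply} at position $p$ is
\[
s_Y(p)=c[p]-|\{i\notin Y:a_i\le p\}|.
\]
It may be negative, and it can only increase when $Y$ grows. For $y\in[0,1]^N$, we similarly put $s_y(p)=c[p]-\sum_{i:a_i\le p}(1-y_i)$.

\begin{lemma}\label{lem:final}
Suppose that each $i\in Y$ has a bundle $z_i$ of value at least $2\delta$, and that $\sum_{i\in Y}z_i[p]\le s_Y(p)$ at every position $p$. Then an allocation giving everyone at least $\delta$ can be found in polynomial time.
\end{lemma}
\begin{proof}
As $s_Y(0)\ge0$, every $i\notin Y$ has $a_i\ge1$. Let her request one copy of good $a_i$. Let each $i\in Y$ request the integral bundle with prefix sums $\lfloor z_i[p]\rfloor$. Setting $w_i(m+1)=0$, this rounding loses value
\[
\sum_p\bigl(w_i(p)-w_i(p+1)\bigr)\bigl(z_i[p]-\lfloor z_i[p]\rfloor\bigr)\le w_i(1)\le\delta .
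\]
For every $p$, there are at most $c[p]$ requests for the first $p$ goods. Sort the requests and the copies by rank, and pair them in order. Each request receives a copy that is at least as good.
\end{proof}

Fix an optimal allocation. Let $Y^*$ be the set of agents who receive no big good in it. Their bundles $z_i^*$ are integral and have value at least $1$. Define $D(p)=\sum_{i\in Y^*}z_i^*[p]$. Every other agent $i$ holds one of the first $a_i$ goods, so
\begin{equation}\label{eq:opt}
s_{Y^*}(p)\ge D(p)\qquad\text{for all }p.
\end{equation}

The next lemma makes a fractional set of collectors almost integral. It is proved in the appendix.

\begin{lemma}\label{lem:round}
Let $y\in[0,1]^N$, let $(z_i)_{i\in N}$ be bundles, and put $F(p)=\sum_i y_iz_i[p]$. Let $E$ be a set of at most $k$ positions, and let $Q$ be a set of positions at which $F>0$. In polynomial time one can find $y'\in[0,1]^N$ such that, with $F'(p)=\sum_i y'_iz_i[p]$:
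\begin{enumerate}
\item[(a)] $y'$ has at most $3k+1$ fractional coordinates, and $y'_i=y_i$ whenever $y_i\in\{0,1\}$;
\item[(b)] $s_{y'}(p)\ge\lfloor s_y(p)\rfloor$ for all $p$;
\item[(c)] $F'(p)=F(p)$ for all $p\in E$;
\item[(d)] $\sum_{p\in Q}\bigl(F'(p)/F(p)-1\bigr)^2\le(2k+2)\,T\sum_{p\in Q}1/F(p)$.
\end{enumerate}
\end{lemma}

\section{Finding Near-Optimal Sequences}\label{sec:main}

We first rule out an approximation scheme. We then give a subroutine that finds many collectors at once, and use it to prove the main result.

\subsection{Hardness Results}

\begin{theorem}\label{thm:hard}
For ERM with a common ranking, $T=2$, and values in $\{0,1,2,3\}$, it is NP-hard to distinguish $\OPT\ge3$ from $\OPT\le2$.
\end{theorem}

The reduction is in the appendix. In it, an agent who accepts a lesser good frees one copy over an interval of the ranking, and longer intervals require scarcer compensation.

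\subsection{Finding Many Collectors}

In the following lemma, $P\subseteq\R^m_{\ge0}$ is a set of possible supplies of goods. It is given as the projection of an explicit system of linear inequalities. We must choose the supply and the agents who will use it together.

\begin{lemma}\label{lem:batch}
Given $A\subseteq N$, an integer $q\ge1$, and $P$, there is an algorithm, polynomial in its input size and $qT$, that either fails or returns a point $G\in P$, a set $B\subseteq A$ with $|B|\ge q/68$, and bundles $(z_i)_{i\in B}$ of value at least $1/8$ such that
\[
\sum_{i\in B}z_i[p]\le32\,G[p]\qquad\text{for all }p.
\]
It does not fail if some $q$ agents of $A$ have integral bundles, each of value at least $1/2$, whose sum lies in $P$.
\end{lemma}

\begin{proof}
Let $J=\lfloor\log_2(qT)\rfloor+1$. We divide the supply into groups $j=0,\dots,J-1$, where group $j$ consists of $2^j$ copies of one good, yet to be chosen.

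Enumerate the vectors $\omega\in\R^J_{\ge0}$ whose entries are multiples of $q/(2J)$ and sum to at most $q$. There are $\binom{3J}{J}\le8(qT)^3$ of them. For each, consider the following system in $G\in P$, $y\in[0,1]^A$, and nonnegative $\lambda_{jp}$ and $x_{ijp}$:
\begin{align}
&\textstyle\sum_i y_i=q,\label{b:count}\\
&\textstyle\sum_{j,p}w_i(p)x_{ijp}=y_i/2,\qquad \sum_{j,p}x_{ijp}\le Ty_i&&\forall i,\label{b:agent}\\
&\textstyle\sum_p x_{ijp}\le2^jy_i\quad\forall i,\qquad\sum_{i,p}x_{ijp}\le2^j&&\forall j,\label{b:cap}\\
&\textstyle\sum_i w_i(p)x_{ijp}\le\omega_j\lambda_{jp}&&\forall j,p,\label{b:weight}\\
&\textstyle\sum_j2^j\lambda_j[p]\le2\,G[p]&&\forall p.\label{b:supply}
\end{align}
Here $\lambda_{jp}$ is the extent to which group $j$ consists of good $p$, and $x_{ijp}$ is the amount that agent $i$ takes from it. The algorithm fails if every system is infeasible.

\emph{Feasibility.} Suppose that $q$ agents have bundles as in the statement, with sum $G$. Let $y$ be their indicator vector. List their at most $qT$ copies from best to worst, and put those numbered $2^j,\dots,2^{j+1}-1$ in group $j$. For each nonempty group, replace all its copies by its best good $p_j$ and set $\lambda_{jp_j}=1$. All other $\lambda_{jp}$ are zero. If $j$ is the largest index with $p_j\le p$, then $2^j\le G[p]$, which gives~\eqref{b:supply}.

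The replacement lowers no value. Scale each bundle down to value exactly $1/2$, and let $x$ record the result. The values drawn from the groups sum to $q/2$. Rounding them up to multiples of $q/(2J)$ gives an enumerated vector $\omega$, and \eqref{b:count}--\eqref{b:weight} hold.

\emph{Choosing the goods.} Now take any solution of any of the systems. Let $\hat p_j$ be the first $p$ with $\lambda_j[p]\ge1/8$, or $\infty$ if there is none. By~\eqref{b:supply},
\begin{equation}\label{eq:sixteen}
\sum_{j:\hat p_j\le p}2^j\le16\,G[p].
\end{equation}
Discard the agents with $y_i=0$. For the others, define
\[
b_{ij}=\frac1{y_i}\sum_{p\ge\hat p_j}x_{ijp},\qquad v_{ij}=\frac1{y_i}\sum_{p\ge\hat p_j}w_i(p)x_{ijp}.
\]
By the common ranking, $b_{ij}$ units of good $\hat p_j$ have value at least $v_{ij}$ to agent $i$. Moreover, $b_{ij}\le2^j$, $\sum_jb_{ij}\le T$, and $\sum_jv_{ij}\le1/2$.

By~\eqref{b:weight}, the terms with $p<\hat p_j$ carry total value at most $\sum_j\omega_j/8\le q/8$. Hence $\sum_{i,j}y_iv_{ij}\ge3q/8$. Call $\sum_{i\in X}y_i$ the \emph{mass} of a set $X$ of agents. The total mass is $q$, so the agents with $\sum_jv_{ij}\ge1/4$ have mass at least $q/2$.

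\emph{Choosing the agents.} Give group $j$ the price $\mu_j=\sum_iy_iv_{ij}$, and give agent $i$ the cost $\gamma_i=\sum_j\mu_jb_{ij}/2^j$. By~\eqref{b:cap},
\[
\sum_iy_i\gamma_i\le\sum_j\mu_j\le q/2,
\]
so the agents with $\gamma_i>2$ have mass at most $q/4$. Call $i$ \emph{eligible} if $\sum_jv_{ij}\ge1/4$ and $\gamma_i\le2$. Eligible agents have mass at least $q/4$.

Build $B$ one agent at a time. Group $j$ is \emph{open} while less than $2^j$ units have been taken from it, and \emph{closed} afterwards. Add an eligible agent $i\notin B$ with $\sum_{j\text{ open}}v_{ij}\ge1/8$, and give her $b_{ij}$ units of good $\hat p_j$ from each open group.

Such an agent exists as long as $|B|<q/68$. Indeed,
\[
\sum_iy_i\sum_{j\text{ closed}}v_{ij}=\sum_{j\text{ closed}}\mu_j\le\sum_{i\in B}\gamma_i\le2|B|.
\]
Thus the agents with $\sum_{j\text{ closed}}v_{ij}>1/8$ have mass at most $16|B|$. Together with $B$, they have mass at most $17|B|<q/4$, so some eligible agent remains.

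Finally, at most $2\cdot2^j$ units are taken from group $j$, and~\eqref{eq:sixteen} gives the stated bound.
\end{proof}

\subsection{Approximation Algorithm}

\begin{theorem}\label{thm:main}
Under a common ranking, ERM has a deterministic $O(\log\log T)$-approximation that runs in time polynomial in the input size and $T$. Under a common ranking, the Santa Claus problem with $m$ goods has a deterministic polynomial-time $O(\log\log m)$-approximation.
\end{theorem}

We prove the ratio $O(\log\log T)$ in the model of Section~\ref{sec:prelim}, which gives both statements.

\paragraph{Parameters.}
Let $k$ be the least positive integer with $2^k\ge8(k+1)T$, and put $\Lambda=4(3k+2)$. Let $R$ be the least integer with $2\Lambda(1-1/272)^R<1$, and set
\[
\delta=\frac1{2320(R+1)}.
\]
Then $\Lambda=O(\log(2T))$ and $1/\delta=O(\log\log T)$. We have not optimized the constants.

For $\tau>0$, let $\pi(\tau)$ be the first $p$ with $D(p)\ge\tau$, or $m+1$ if there is none. The algorithm guesses one position, $p^*=\pi(\Lambda)$.

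Call $i\in Y^*$ \emph{$\tau$-early} if the goods before $\pi(\tau)$ contribute more than $1/2$ to the value of $z_i^*$. Such an agent holds more than $1/(2\delta)\ge8$ copies of these goods, whereas all of $Y^*$ holds fewer than $\tau$. Therefore
\begin{equation}\label{eq:early}
\text{at most $\tau/8$ agents are $\tau$-early.}
\end{equation}

\paragraph{The supply from $p^*$ onward.}
Let $\calS$ be the polytope of all $y\in[0,1]^N$ and $x_i\in\R^m_{\ge0}$ $(i\in N)$ that satisfy
\begin{align*}
&x_i[p^*-1]=0,\qquad w_i(x_i)\ge y_i/2,\qquad x_i[m]\le Ty_i&&\forall i,\\
&s_y(p)\ge-\Lambda/8&&\forall p<p^*,\\
&s_y(p)\ge7\Lambda/8,\qquad\textstyle\sum_ix_i[p]\le2s_y(p)&&\forall p\ge p^*.
\end{align*}
Let $y^\circ$ indicate the agents of $Y^*$ who are not $\Lambda$-early. For these agents, let $x_i^\circ$ be $z_i^*$ restricted to the goods from $p^*$ onward, and put $x_i^\circ=0$ for all others. By~\eqref{eq:opt} and~\eqref{eq:early}, $s_{y^\circ}\ge D-\Lambda/8$. It follows that
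\begin{equation}\label{eq:witness}
(y^\circ,x^\circ)\in\calS\qquad\text{and}\qquad D(p)\le2s_{y^\circ}(p)\quad\text{for all }p\ge p^*.
\end{equation}

Every point of $\calS$ can be turned into a set of collectors whose spare supply covers their own consumption up to a constant factor.

\begin{lemma}\label{lem:support}
Given $(y,x)\in\calS$, one can find in polynomial time a set $W$ and bundles $(z_i)_{i\in W}$ of value at least $1/2$, using no good before $p^*$, such that $s_W(p)\ge-\Lambda$ for $p<p^*$, and
\[
s_W(p)\ge s_y(p)/2\ge1,\qquad\sum_{i\in W}z_i[p]\le17\,s_W(p)\qquad\text{for }p\ge p^*.
\]
\end{lemma}
\begin{proof}
Put $z_i=x_i/y_i$, or $z_i=0$ if $y_i=0$, and let $F(p)=\sum_ix_i[p]$. Place position $p$ in class $0$ if $F(p)\le1$, and in class $j\ge1$ if $2^{j-1}<F(p)\le2^j$. Put the last position of each nonempty class $j$ in $E$ if $j<k$, and in $Q$ otherwise.

Apply Lemma~\ref{lem:round}. The right side of (d) is at most $(2k+2)T\,2^{2-k}\le1$, so $F'\le2F$ on $E\cup Q$. As $F'$ is nondecreasing, $F'\le4F+1$ everywhere.

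Let $W=\{i:y'_i=1\}$. By (a) and (b), $s_W\ge s_y-(3k+2)=s_y-\Lambda/4$. This gives both lower bounds on $s_W$. For $p\ge p^*$, we conclude that $\sum_{i\in W}z_i[p]\le8s_y(p)+1\le17s_W(p)$.
\end{proof}

\paragraph{The supply before $p^*$.}
It remains to remove the negative spare supply before $p^*$. Write $s^+=\max\{s,0\}$. For a set $Y$, let $P_Y$ consist of the vectors $G\in\R^m_{\ge0}$ for which there is a \emph{witness} $(y,x)\in\calS$ with
\[
G[p]\le2s_Y(p)^+\quad\text{for }p<p^*,\qquad G[p]\le2s_y(p)\quad\text{for }p\ge p^*.
\]
Thus $P_Y$ combines the early supply already secured with any later supply that $\calS$ can provide. Each phase of Algorithm~\ref{alg:main} adds collectors whose big goods end as early as Lemma~\ref{lem:batch} allows. An agent who is added more than once keeps only her first bundle.

\begin{algorithm}[ht]
\caption{Approximation algorithm for a target and a guess of $p^*$}\label{alg:main}
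\begin{algorithmic}[1]
\STATE apply Lemma~\ref{lem:support} to any point of $\calS$, and let $Y$ be the resulting set
\STATE $\rho\leftarrow2\Lambda$
\WHILE{$\rho\ge1$}
\STATE find the least $t$ for which Lemma~\ref{lem:batch} succeeds on $A=\{i\notin Y:a_i\le t\}$, $q=\lceil\rho/4\rceil$, and $P_Y$
\STATE let $B$ and $G$ be its output, and obtain $W$ by applying Lemma~\ref{lem:support} to a witness for $G$
\STATE $Y\leftarrow Y\cup B\cup W$ and $\rho\leftarrow(1-1/272)\rho$
\ENDWHILE
\STATE divide all bundles by $145(R+1)$ and apply Lemma~\ref{lem:final}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:invariant}
For the correct guess of $p^*$, every phase finds a suitable $t$. Before and after each phase,
\begin{equation}\label{eq:inv}
s_Y(p)\ge D(p)-\rho\qquad\text{for all }p<p^*,
\end{equation}
with the following proviso: a phase may find no $t$ if $s_Y(p)\ge D(p)-\rho/2$ already holds for all $p<p^*$. A phase that finds no $t$ only updates $\rho$.
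\end{lemma}
\begin{proof}
Initially, $s_Y(p)\ge-\Lambda$ and $D(p)<\Lambda$ for $p<p^*$, so~\eqref{eq:inv} holds. Suppose that it holds at the start of a phase. If $s_Y(p)\ge D(p)-\rho/2$ for all $p<p^*$, it also holds at the end, whatever is added.

Otherwise, let $t^*<p^*$ be the first position with $s_Y(t^*)<D(t^*)-\rho/2$. By~\eqref{eq:opt}, more than $\rho/2$ agents of $Y^*\setminus Y$ have $a_i\le t^*$. Put $\tau=\min\{2\rho,\Lambda\}$. By~\eqref{eq:early}, at most $\rho/4$ of these agents are $\tau$-early, so we can select $\lceil\rho/4\rceil$ who are not. Restrict their optimal bundles to the goods from $\pi(\tau)$ onward. The restricted bundles are integral and have value at least $1/2$.

We claim that their sum $G$ lies in $P_Y$. There are three ranges of positions.
\begin{itemize}
\item If $p<\pi(\tau)$, then $G[p]=0$.
\item If $\pi(\tau)\le p<p^*$, then $\tau=2\rho\le D(p)$. By~\eqref{eq:inv}, $G[p]\le D(p)\le2(D(p)-\rho)\le2s_Y(p)$.
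\item If $p\ge p^*$, then $G[p]\le D(p)\le2s_{y^\circ}(p)$ by~\eqref{eq:witness}.
\end{itemize}
Hence Lemma~\ref{lem:batch} succeeds at $t^*$, and the phase chooses some $t\le t^*$. It adds at least $\rho/272$ new agents with $a_i\le t^*$, so $s_Y(p)$ rises by at least $\rho/272$ for every $p\ge t^*$. At positions before $t^*$, the shortfall was already at most $\rho/2$. This proves~\eqref{eq:inv} for the new value of $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the correct guess of $p^*$, and let $Y$ be the final set. After the $R$ phases we have $\rho<1$. Since $s_Y$ and $D$ are integral, \eqref{eq:inv} gives $s_Y(p)\ge D(p)\ge0$ for $p<p^*$. For $p\ge p^*$, Lemma~\ref{lem:support} gives $s_Y(p)\ge1$.

Spare supply is monotone in the set of collectors. Therefore the point $G$ returned in any phase satisfies $G[p]\le2s_Y(p)$ for $p<p^*$, and $G[p]\le4s_W(p)\le4s_Y(p)$ for $p\ge p^*$. The bundles added in that phase use at most $(32\cdot4+17)s_Y(p)=145s_Y(p)$ units of the first $p$ goods. Including the initial set,
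\[
\sum_{i\in Y}z_i[p]\le145(R+1)\,s_Y(p)\qquad\text{for all }p.
\]
Every bundle has value at least $1/8$. After division by $145(R+1)$, it has value at least $2\delta$, so Lemma~\ref{lem:final} applies.

The algorithm tries all $p^*\in[m+1]$, abandoning a guess if $\calS$ is empty or the hypothesis of Lemma~\ref{lem:final} fails. Each guess makes at most $R(m+1)$ calls to Lemma~\ref{lem:batch}, all with $q\le\Lambda$. The running time is therefore polynomial.
\end{proof}

\section{Special Cases}\label{sec:special}

\subsection{A Fixed Number of Rounds}

With more enumeration, we can describe the initial part of $D$ directly and dispense with the phases.

\begin{theorem}\label{thm:two-eps}
Under a common ranking, for every $\varepsilon\in(0,1/2]$, ERM has a deterministic $(2+\varepsilon)$-approximation whose running time is $(nm)^{O(\varepsilon^{-3}\log^2(T/\varepsilon))}$ times a polynomial in the input size. The same holds for the Santa Claus problem with a common ranking, with $T=m$.
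\end{theorem}
\begin{proof}
We prove the ratio $2(1+\varepsilon)^4$, which suffices after rescaling $\varepsilon$. Let $\delta$ be its reciprocal. In this proof, let $k\ge2$ be the least integer with
\[
\Lambda:=(1+\varepsilon)^{k-2}\ge4(k+1)T/\varepsilon^3.
\]
Then $k=O(\varepsilon^{-1}\log(T/\varepsilon))$. Let $p^*$ be the first position with $D\ge\Lambda$, or $m+1$ if there is none.

\emph{Enumeration.} Divide the positions before $p^*$ into class $0$, where $D=0$, and classes $j=1,\dots,k-2$, where $(1+\varepsilon)^{j-1}\le D<(1+\varepsilon)^j$. For each nonempty class, guess its last position $q_j$ and the integer $D(q_j)$. For $p$ in class $j$, put $\hat D(p)=D(q_j)$, so that $D(p)\le\hat D(p)\le(1+\varepsilon)D(p)$.

Let $\eta=\varepsilon/(3k+1)$. Guess also the set $H$ of agents $i\in Y^*$ with $z_i^*[q_j]>\eta D(q_j)$ for some $j$. As $|H|\le k/\eta$, the total number of guesses is $(nm)^{O(k^2/\varepsilon)}$.

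\emph{Relaxation.} Find $y\in[0,1]^N$ and $x_i\in\R^m_{\ge0}$ such that $y_i=1$ on $H$ and, with $F(p)=\sum_ix_i[p]$,
\begin{align*}
&w_i(x_i)\ge y_i,\qquad x_i[m]\le Ty_i&&\forall i,\\
&F(q_j)\le D(q_j),\qquad x_i[q_j]\le\eta D(q_j)y_i\quad\forall i\notin H&&\forall j,\\
&s_y(p)\ge\lceil\hat D(p)/(1+\varepsilon)\rceil&&\forall p<p^*,\\
&s_y(p)\ge\max\{F(p),\Lambda\}&&\forall p\ge p^*.
\end{align*}
For the correct guess, $Y^*$ and its bundles are feasible by~\eqref{eq:opt}.

\emph{Rounding.} Put $z_i=x_i/y_i$, or $z_i=0$ if $y_i=0$. Let $E$ contain the positions $q_j$ and the last position with $F<\Lambda$. Let $Q$ contain the last position of each nonempty range $\Lambda(1+\varepsilon)^j\le F<\Lambda(1+\varepsilon)^{j+1}$, for $j\ge0$. Then $|E|\le k$ and $\sum_{p\in Q}1/F(p)\le2/(\varepsilon\Lambda)$. In Lemma~\ref{lem:round}, the right side of (d) is thus at most $\varepsilon^2$, and $F'\le(1+\varepsilon)F$ on $Q$.

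Let $Y=\{i:y_i'>0\}$. At most $3k+1$ agents are rounded up, and none of them is in $H$. For $p<p^*$, properties (b) and (c) give
\[
\sum_{i\in Y}z_i[p]\le\bigl(1+(3k+1)\eta\bigr)\hat D(p)=(1+\varepsilon)\hat D(p)\le(1+\varepsilon)^2s_Y(p).
\]
For $p\ge p^*$, we have $F'(p)\le(1+\varepsilon)^2\max\{F(p),\Lambda\}\le(1+\varepsilon)^2s_y(p)$. Rounding up adds at most $(3k+1)T\le\varepsilon s_y(p)$ units. Also $s_Y(p)\ge s_y(p)-1\ge s_y(p)/(1+\varepsilon)$.

Hence $\sum_{i\in Y}z_i[p]\le(1+\varepsilon)^4s_Y(p)$ at every position. Divide the bundles by $(1+\varepsilon)^4$ and apply Lemma~\ref{lem:final}.
\end{proof}

\subsection{Two Rounds}

For two rounds and arbitrary valuations, every ratio below $2$ is NP-hard~\cite{LNT}. Under a common ranking, the bound of Theorem~\ref{thm:hard} is attained.

\begin{theorem}\label{thm:two-rounds}
ERM with a common ranking and $T=2$ has a polynomial-time $3/2$-approximation.
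\end{theorem}
\begin{proof}
Take $\delta=2/3$, and let $b_i\ge a_i$ be the number of goods that agent $i$ values at $1/3$ or more. If two copies are worth at least $1$ to her, then either one of them is big or both are among the first $b_i$ goods. So some set $Y$ is \emph{feasible}, meaning that
\[
L_Y(p):=|\{i\notin Y:a_i\le p\}|+2|\{i\in Y:b_i\le p\}|\le c[p]\qquad\text{for all }p.
\]
Given a feasible set, let its members request two copies of good $b_i$ and the other agents one copy of good $a_i$. Pairing requests with copies as in Lemma~\ref{lem:final} gives everyone at least $2/3$.

Start with $Y=\emptyset$. While some inequality is violated, take the first violated position $p$. Among the agents $i\notin Y$ with $a_i\le p$, add one with the largest $b_i$. We show that $Y$ always has a feasible superset $Z$, so the procedure ends with a feasible set.

Consider a step at position $p$. Adding agents with $b_i>p$ to $Y$ creates no violation before $p$. Removing an agent with $b_i\le p$ from $Z$ creates none from $p$ onward. We may therefore assume that every agent of $Z\setminus Y$ has $b_i>p$. Since $L_Z(p)<L_Y(p)$, some $i'\in Z\setminus Y$ has $a_{i'}\le p$, and the step can be carried out.

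If the chosen agent $i$ is not in $Z$, replace $i'$ by $i$ in $Z$. As $b_i\ge b_{i'}>p$, there is still no violation before $p$. At a position $r\ge p$, the contribution of these two agents changes from $1+2\cdot\mathbf 1[b_{i'}\le r]$ to $1+2\cdot\mathbf 1[b_i\le r]$, which is no larger.
\end{proof}

\section{Conclusion}

Agreement on the order of the goods suffices for a doubly logarithmic approximation of egalitarian welfare in polynomial time, both in repeated matching and in the Santa Claus problem. The main question left open is whether a constant ratio is possible in polynomial time when $T$ is unbounded. The only nonconstant loss in Algorithm~\ref{alg:main} comes from letting every phase draw on the same supply, so an improvement could come from coordinating the phases. It would also be interesting to determine whether the ratio $2$ can be beaten for every fixed $T\ge3$.

\appendix
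\section{Omitted Proof in Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Order the agents by nondecreasing $a_i$. Each $s_y(p)$ is then an integer constant plus a prefix sum of $y$. Start with $y'=y$, and repeat the following step while $y'$ has at least $3k+2$ fractional coordinates.

Cut the order into blocks wherever a prefix sum of $y'$ is an integer. Every block except possibly the last has an integral sum, so it does not contain exactly one fractional coordinate. If there are $f$ fractional coordinates in total, we can therefore form at least $(f-1)/3>k$ disjoint pairs of them, with each pair inside a block.

Take $k+1$ such pairs $(i,i')$. Some nonzero linear combination $h$ of the vectors $e_i-e_{i'}$ satisfies $\sum_ih_iz_i[p]=0$ for all $p\in E$. It has at most $2k+2$ nonzero coordinates, and moving along it changes no integral coordinate and no integral prefix sum.

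Consider the real numbers $\theta$ for which $y'+\theta h$ lies in $[0,1]^N$ and every prefix sum stays between the floor and ceiling of its current value. They form a closed bounded interval with $0$ in its interior. We move to one of its endpoints. This makes another coordinate or prefix sum integral, so there are at most $2n$ steps. Properties (a), (b), and (c) follow, whichever endpoints we choose.

To obtain (d), choose the endpoint with the smaller value of
\[
\Phi(y')=\sum_{p\in Q}\frac{(F'(p)-F(p))^2+(2k+2)\sum_iz_i[p]^2\,y'_i(1-y'_i)}{F(p)^2}.
\]
The function $\theta\mapsto\Phi(y'+\theta h)$ is a polynomial of degree at most two. Its quadratic coefficient is nonpositive, since the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_ih_iz_i[p]\Bigr)^2\le(2k+2)\sum_ih_i^2z_i[p]^2.
\]
The function is thus concave, and $\Phi$ does not increase. As $z_i[p]\le T$, the initial value of $\Phi$ is at most $(2k+2)T\sum_{p\in Q}1/F(p)$. This proves (d).

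Each $h$ solves a linear system in the original data, so it can be chosen integral with polynomial bit length. A step multiplies the common denominator of $y'$ by a coordinate or a prefix sum of $h$. All numbers therefore keep polynomial bit length.
\end{proof}

\section{Omitted Proof in Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from \textsc{3-Partition}, which is NP-hard even in unary~\cite{GJ}. The input consists of integers $x_1\ge\dots\ge x_{3d}$ with sum $dK$ and $K/4<x_j<K/2$. The question is whether they can be split into $d$ sets, each of sum $K$.

\emph{Construction.} Divide $[dK]$ into $d$ consecutive segments of $K$ points. Create an \emph{interval agent} for each nonempty integer interval $I=[l,r]$ contained in a segment. Let $n_0$ be the number of these agents, and let $n_p$ be the number with $l=p$.

The ranking starts with goods of \emph{types} $1,\dots,dK+1$, in this order. There are $n_1-1$ goods of type $1$, there are $n_p$ goods of type $p$ for $2\le p\le dK$, and there is one good of type $dK+1$. Hence there are $n_0$ typed goods. They are followed by \emph{tokens} $1,\dots,3d$. Agent $I=[l,r]$ has value
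\begin{itemize}
\item $3$ for goods of type at most $l$;
\item $2$ for goods of types $l+1,\dots,r+1$;
\item $1$ for the remaining typed goods and for the tokens $j$ with $x_j\ge|I|$;
\item $0$ for the remaining tokens.
\end{itemize}
For each $q\in[n_0+3d]$, add a \emph{blocker} who values the first $q$ goods at $3$ and all others at $0$. Finally, append worthless goods until $m\ge n$. All valuations are nonincreasing in the ranking, and each good has $T=2$ copies.

\emph{A partition gives $\OPT\ge3$.} Give blocker $q$ one copy of good $q$. Tile each segment with intervals whose lengths form one set of the partition. The agent of a tile $[l,r]$ receives a good of type $r+1$ and the token of her number. Every other interval agent $[l,r]$ receives a good of type $l$. The counts match: one tile starts at $1$, one ends at $dK$, and for $2\le p\le dK$ a tile starts at $p$ exactly when one ends at $p-1$. Everyone obtains $3$.

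\emph{$\OPT\ge3$ gives a partition.} Take an allocation in which everyone obtains at least $3$, and discard the worthless goods. For each $q$, blockers $1,\dots,q$ hold at least $q$ copies of the first $q$ goods. The interval agents therefore hold at most $q$ of them. Replace the $q$th best copy held by interval agents with good $q$, for every $q$. No utility decreases, and the interval agents now hold distinct goods.

Each interval agent holds at most two goods, so she needs one worth at least $2$, which must be typed. There are exactly $n_0$ typed goods, so each interval agent holds exactly one.

Fix $p\in[dK]$. The agents with $l\le p$ outnumber the goods of type at most $p$. One of them, say $I=[l,r]$, therefore holds a good of type greater than $p$. This good is worth exactly $2$ to her, so $r\ge p$, and she must also hold a token $j$ with $x_j\ge|I|$.

Thus every segment is covered by intervals that hold distinct tokens, each token at least as large as the length of its interval. The numbers on the tokens of each segment sum to at least $K$. As all the numbers sum to $dK$, these sets form the required partition. Utilities are integers, so $\OPT\le2$ when no partition exists.
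\end{proof}

\end{document}
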